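# *k*NN local linear estimation of the conditional distribution function with pooled slopes: Arbitrary functional designs under strong mixing

Claude

*Autonomous unpublished manuscript*

*Estimation locale linéaire de la fonction de répartition conditionnelle par les k plus proches voisins, à pentes mutualisées : loi fonctionnelle quelconque et mélange fort*

**Abstract.** We estimate, at a fixed $y$, the conditional distribution function $F(y,x)$ given a regressor in a separable Hilbert space. The mixing coefficients satisfy $\sum j^a\alpha(j)<\infty$ for a known $a>0$, and $F(y,\cdot)$ has a Lipschitz gradient on a ball, with a known bound. The law of the regressor is arbitrary. For $k\ge n^\eta$, we construct a randomized *k*NN local linear estimate whose slopes are fitted jointly. It satisfies an explicit local almost complete error bound outside a set of curves which depends on $n$ and has arbitrarily small probability. Where the small ball function satisfies $\limsup_{r\to0}\phi_x(cr)/\phi_x(r)<c^2$ for some $c<1$, the rate is $\phi_x^{-1}(k/n)^2+\sqrt{\ln n/k}$. We also prove that the general bound, suitably tuned, is minimax when its two terms are balanced, that the exceptional set cannot be removed, and that $\alpha(j)=O(1/j)$ does not suffice.

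**Résumé.** Nous estimons la fonction de répartition conditionnelle sachant un régresseur hilbertien de loi quelconque, lorsque son gradient est lipschitzien, que $\sum j^a\alpha(j)<\infty$ pour un $a>0$ et que $k\ge n^\eta$. Nous obtenons une vitesse presque complète locale, hors d'un ensemble de courbes de petite probabilité, ainsi que des bornes inférieures.

## 1. Introduction

In nonparametric Functional Data Analysis (FDA), rates of convergence are expressed through the small ball function $\phi_x$ of the regressor (see [8]). The local linear method (LLM), brought to Hilbert spaces in [3], aims at a bias of order $h^2$ instead of $h$. The proofs of this gain that we know restrict the design. Berlinet, Elamine and Mas [4] assume independent coordinates. Ferraty and Nagy [7] assume an eigenvalue condition on a local moment matrix, and Jirak, Kneip, Meister and Pahl [11] a condition on radial densities. These three works treat independent data, and the last two bounds contain a truncation term.

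For strongly mixing curves, Matsuoka and Torrent [14] obtain almost complete (a.co.) rates with a first-order bias, under $\alpha(j)=O(j^{-3-\delta})$ and conditions on joint small ball probabilities. The *k*NN method is known to adapt to the local dimension of the design, for Lipschitz regression and independent data [12].

The closest work is that of Almanjahie, Chikr Elmezouar, Laksaci and Rachdi [1]. They combine the two methods to estimate the conditional distribution function (CDF), using $J$ basis functions. Their Theorem 1 states that, at a fixed curve $x$,

$$|\widehat F(y,x)-F(y,x)|=O(J^{-1})+O\big(\phi_x^{-1}(k/n)^2\big)+O_{a.co.}\big(\sqrt{\ln n/k}\big).\tag{1}$$

They assume $\sum j^a\alpha(j)<\infty$ with $a>4$ and $k\ge Cn^{4/(a+1)+\eta}$. They also assume a bound on joint small ball probabilities, some regularity of $\phi_x$, and a nonsingular design matrix.

In this note we prove a second-order bound for every law of the regressor. It has no term $J^{-1}$, it allows any $a>0$ and any $k\ge n^\eta$, and it needs none of the last three assumptions. At each $x$ it involves only the function $\phi_x$ of that curve. The price is a modified estimate, smoothness on a whole ball, and an exceptional set of curves of small probability. Some exceptional set is unavoidable: we show that, under the assumptions printed in [1], no estimate attains (1) at every curve.

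The main difficulty is that neighborhoods and slopes both depend on the data, while α-mixing does not allow a block of curves to be replaced by an independent copy. Lemma 2 below is a decoupling inequality that overcomes this.

Several tools are borrowed:

- the joint fit of a gradient field, which appears in [15];
- cells built from a separate sample [9];
- neighbor search by random projection and grids [10];
- chaining over Lipschitz maps [6];
- medians of batches ([16], and [13] for mixing data);
- the observation that integrated variances only require summable mixing coefficients (see [17]).

Section 2 defines the estimate, Section 3 gives its rate, and Section 4 gives the lower bounds.

## 2. The model and the pooled estimate

Let $(X_i,Y_i)_{i\ge1}$ be identically distributed in $\mathcal F\times\mathbb R$, with strong mixing coefficients $\alpha(j)$, where $\mathcal F$ is a real separable Hilbert space. Fix $y\in\mathbb R$ and a closed ball $B$ on which the CDF is to be estimated. After translation and scaling, $B$ is the unit ball. Observations with $X_i\notin B$ are ignored. Put

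$$f=F(y,\cdot),\qquad Z_i=\mathbb 1_{\{Y_i\le y\}},\qquad \mu=\mathbb P(X_1\in\cdot\cap B),$$

$$\phi_x(r)=\mu\{x':\|x'-x\|\le r\},\qquad \phi_x^{-1}(q)=\inf\{r\in[0,2]:\phi_x(r)\ge q\},$$

with $\inf\emptyset=2$.

With a uniform kernel and a given slope $b$, the LLM returns $\bar Z+\langle b,x-\bar X\rangle$, where the bars denote averages over the neighbors of $x$. We keep this formula, but we fit the slopes at all curves together.

The construction uses the constants $a$ and $L$ of (3) and (4) below. Let $T$ be the least odd integer exceeding $16\ln n$, and set

$$m=\Big\lfloor\frac n{6T}\Big\rfloor,\quad p=\frac k{4n},\quad k_0=mp,\quad D=\Big\lceil\frac a6\ln k_0\Big\rceil,\quad \ell=\min\{l\ge 0:16^lp>1\}.$$

Choose weights $\pi_0,\dots,\pi_\ell\ge1/(\ell+1)$ with sum at most $5$. The default choice is

$$\pi_l=(1+l)^{-2}+(1+\ell-l)^{-2}+(1+\ell)^{-1}.\tag{2}$$

Cut the sample into $T$ consecutive batches of length $6m$. In a batch, let $I_1,I_2,I_3$ be the first, third and fifth stretches of $m$ indices. The following three steps are carried out in each batch.

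**Radii.** Let $(v_j)$ be an orthonormal basis of $\mathcal F$. Draw independent standard Gaussian vectors $G_j\in\mathbb R^D$, independently of the data and of the other batches. Put $Gx=\sum_j\langle x,v_j\rangle G_j$, with $Gx=0$ if the series diverges.

A *proper cube* is a half-open dyadic cube of $\mathbb R^D$ with side $2^{-j}$, $0\le j\le\lceil\log_2m\rceil$. If $Q$ has side $s$, its *star* $Q^*$ is the union of the cubes of side $s$ at distance at most $s\sqrt D$ from $Q$. We add a *root* cube $\mathbb R^D$. By convention it has side $2$, is its own star, and is the parent of the cubes of side $1$.

For $0\le l\le\ell$, a proper cube is *$l$-full* if $GX_i\in Q^*$ for at least $16^lk_0$ indices $i\in I_1$. The root is always $l$-full. Let $Q_l(x)$ be the smallest $l$-full cube containing $Gx$. Its side $r_l(x)$ plays the role of a nearest neighbor radius. Put

$$\tilde r(x)=\max_{l\le\ell}\frac{r_l(x)}{4^l\pi_l},\qquad w(x)=\big(r_0(x)\tilde r(x)+k_0^{-1/2}\big)^{-2}.$$

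**Neighbors.** For each $l$, scan the $l$-full cubes by increasing side, with ties broken in a fixed order. Retain a cube when its star is disjoint from the stars already retained. Represent a retained proper cube by the first $X_i$, $i\in I_1$, with $GX_i$ in its star, and represent the root by $0$. Let $\mathcal C_l$ be the set of representatives.

Let $H_l(x)$ be the first retained cube whose star meets $Q_l(x)^*$, and let $\xi_l(x)$ be its representative. The side of $H_l(x)$ is at most $r_l(x)$. The neighborhood of $x$ is

$$\mathcal N(x)=\{x'\in B:Gx'\in H_0(x)^*\}\cup\{x'\in B:H_0(x')=H_0(x),\ r_0(x')\le r_0(x)\}.$$

Let $\bar Z(x)$ and $\bar X(x)$ be the averages of $Z_i$ and $X_i$ over the $i\in I_2$ with $X_i\in\mathcal N(x)$. If there is no such $i$, put $\bar Z(x)=0$ and $\bar X(x)=\xi_0(x)$.

**Slopes.** Let $\mathcal L$ be the set of $L$-Lipschitz maps $b:\bigcup_l\mathcal C_l\to\mathcal F$ bounded by $L$. Put

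$$g_b(x)=\bar Z(x)+\langle b(\xi_0(x)),\,x-\bar X(x)\rangle,\qquad \hat b=\arg\min_{b\in\mathcal L}\sum_{i\in I_3}w(X_i)\big(Z_i-g_b(X_i)\big)^2.$$

This is a convex program, and we take its solution of least norm.

The estimate $\widetilde F_n(y,x)$ is the median of the $T$ values $g_{\hat b}(x)$, truncated to $[0,1]$.

## 3. Asymptotic behavior of the estimate $\widetilde F_n(y,x)$

We use three conditions.

$$\text{For some } a\in(0,1/4],\qquad \sum_j j^a\alpha(j)<\infty.\tag{3}$$

$$f\text{ is differentiable on }B,\qquad\|\nabla f\|\le L,\qquad\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|.\tag{4}$$

$$\text{For some }\eta>0,\qquad n^\eta\le k\le n.\tag{5}$$

**Remark 3.1.** The restriction $a\le1/4$ loses nothing, since $a$ can always be decreased. Unlike in [1], $\eta$ is unrelated to $a$. Condition (4) replaces the second-order expansion that [1] assumes at one curve.

The rate is

$$R_n(x)=\phi_x^{-1}\Big(\frac kn\Big)\Psi_x+\sqrt{\frac{\ln n}k},\qquad\text{where}\quad\Psi_x=\max_{0\le l\le\ell}\frac{\phi_x^{-1}(16^lk/n)}{4^l\pi_l}.$$

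**Theorem 1.** *Assume (3)–(5). There are constants $C$ and $n_0$, depending only on $a$, the sum in (3), $L$ and $\eta$, with the following property. For all $n\ge n_0$ and $\lambda\ge2$, there is a nonrandom set $E_n\subset B$ such that*

$$\mu(E_n)\le C\lambda^{-2}+C(\ln n/k)^{3/4}$$

*and*

$$\sup_{x\in B\setminus E_n}\mathbb P\Big(|\widetilde F_n(y,x)-F(y,x)|>\lambda R_n(x)\Big)\le Cn^{-1-a/2}.$$

**Corollary 1.** *Assume (3)–(5), and let $\delta>0$.*

*(i) Use the weights (2). Suppose that $\phi_x(r)>0$ for $r>0$ and that, for some $c\in(0,1)$,*

$$\limsup_{r\to0}\phi_x(cr)/\phi_x(r)<c^2.\tag{6}$$

*Then $R_n(x)\le C_x\,\phi_x^{-1}(k/n)^2+\sqrt{\ln n/k}$, with $C_x$ independent of $n$ and $k$.*

*(ii) Let $n'$ be the largest power of two not exceeding $n$. For $\mu$-almost every $x$,*

$$|\widetilde F_{n'}(y,x)-F(y,x)|=O_{a.co.}\big((\ln n)^{1/2+\delta}R_{n'}(x)\big).$$

*(iii) Suppose that the sequence is stationary. Let $n''$ be the largest integer $2^{2^j}\le n$, and run each of the $T$ batches with the parameters $m,p,\pi$ of sample size $n''$. Then, for $\mu$-almost every $x$, the error is $O_{a.co.}\big((\ln\ln n)^{1/2+\delta}R_{n''}(x)\big)$.*

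**Remark 3.2.** Outside $E_n$, part (i) gives the rate (1) without its first term. Condition (6) holds at every point of the support interior to $B$ when three coordinates of $X_1$ are independent of the others and have a continuous positive density. Indeed, let $V$ be the distance from $X_1$ to $x$ in the other coordinates. Then $\phi_x(r)$ is equivalent to a constant times $\mathbb E(r^2-V^2)_+^{3/2}$, so the upper limit in (6) is at most $c^3$. This covers every Gaussian law of rank at least three. We do not know whether the additional logarithmic factors in (ii) and (iii) are necessary.

### Proof of Theorem 1

Throughout, $n$ is large and $C$ denotes constants of the kind described in the theorem. If $\mu(B)<p/2$, then $\phi_x^{-1}(k/n)=2$ and $\lambda R_n(x)>1$, so there is nothing to prove. We assume $\mu(B)\ge p/2$, and we work in one batch until the last paragraph.

*Preliminaries.* We have $k_0\asymp k/\ln n$, $m^{\eta/2}\le k_0\le m$ and $\ell\le C\ln m$. Since $\alpha$ is nonincreasing, (3) gives $\alpha(m)\le Cm^{-1-a}$.

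The star of a proper cube of side $s$ lies in a ball of radius $\frac52s\sqrt D$, whose volume is at most $(\frac52\sqrt{2\pi e}\,s)^D$. So a star consists of at most $t=11^D$ cubes, and each cube belongs to at most $t$ stars of its own side. Since $t^2\le121k_0^{0.8a}$,

$$t^2\ln^3m\le Ck_0^a.\tag{7}$$

Retained stars are disjoint, and no proper cube is $\ell$-full. Hence

$$|\mathcal C_l|\le16^{1-l}/p,\qquad\mathcal C_\ell=\{0\}.\tag{8}$$

For a function $\zeta(x,z)$ on $B\times\{0,1\}$, extended by zero outside $B$, write $P_j\zeta=m^{-1}\sum_{i\in I_j}\zeta(X_i,Z_i)$. Let $P\zeta$ be its integral under the law of $(X_1,Z_1)$, and put $\nu_j=P_j-P$.

We use the covariance inequality of Dehling and Philipp [5]. If $U,V$ are bounded random elements of a separable Hilbert space, then, with an absolute constant,

$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\,\alpha(\sigma(U),\sigma(V))\,\|U\|_\infty\|V\|_\infty.\tag{9}$$

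Expanding the square, we obtain, for every nonrandom Hilbert-valued $\zeta$,

$$\mathbb E\|\nu_j\zeta\|^2\le C\sup\|\zeta\|^2/m.\tag{10}$$

Call a pair $x,x'$ *faithful* if

$$\kappa^{-1}\|x-x'\|\le D^{-1/2}|Gx-Gx'|\le\kappa\|x-x'\|.$$

The tail of a $\chi^2_D$ variable beyond $uD$ is at most $(ue^{1-u})^{D/2}$, on either side of its mean. Also $D\ge(a\eta/12)\ln m$. We can therefore fix $\kappa=\kappa(a,\eta)\ge1$ so that any given pair is faithful with probability at least $1-m^{-3}$.

Put $M(x)=\mu(\mathcal N(x))$, and define three random subsets of $B$:

$$\begin{aligned}B_1&=\{x:(x,X_i)\text{ is faithful for all }i\in I_1\cup I_2\},\\ B_2&=\{x:M(x)\ge p/2\},\\ B_3&=\{x:r_l(x)\le2\kappa\,\phi_x^{-1}(16^lk/n)+1/m\text{ for all }l\le\ell\}.\end{aligned}$$

If $Q_l(x)$ is proper, all points of $H_l(x)^*$ are within $10r_l(x)\sqrt D$ of $Gx$. In particular, if $Q_0(x)$ is proper, then $|Gx'-Gx|\le20r_0(x)\sqrt D$ for $x'\in\mathcal N(x)$. So, for $x\in B_1$,

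$$\|x-\xi_l(x)\|\le10\kappa r_l(x),\qquad\|x-X_i\|\le20\kappa r_0(x)\quad\text{if }i\in I_2,\ X_i\in\mathcal N(x).\tag{11}$$

These bounds are trivial when the cube concerned is the root. They imply $\|x-\bar X(x)\|\le20\kappa r_0(x)$ on $B_1$.

**Lemma 1.** *We have $\mathbb E\mu(B\setminus B_1)\le2m^{-2}$ and $\mathbb E\mu(B\setminus B_2)+\mathbb E\mu(B\setminus B_3)\le Ck_0^{-3/4}$.*

*Proof.* The first claim is a union bound. For the second, identify subsets of $\mathbb R^D$ with their preimages in $B$ under $G$. Put $\Sigma=\sum_Q\nu_1(Q^*)^2$, the sum running over proper cubes. A point lies in at most $Ct\ln m$ stars. Applying (10) conditionally on $G$, and then (7), we get

$$\mathbb E\Sigma/p\le Ct\ln m/k_0\le Ck_0^{-3/4}.$$

For every retained cube $H$ and every $u>0$,

$$\mu\{x:H_0(x)=H,\ M(x)\le u\}\le u.\tag{12}$$

Indeed, this set is contained in $\mathcal N(x)$ for any of its points $x$ with largest $r_0(x)$.

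If $x\notin B_2$, then $H=H_0(x)$ satisfies $\mu(H^*)<p/2$. Thus $H$ is proper, $P_1(H^*)\ge p$ and $\nu_1(H^*)\ge p/2$. There are at most $4\Sigma/p^2$ such cubes. By (12), $\mu(B\setminus B_2)\le2\Sigma/p$.

Next fix $x$ and $l$, and put $q=16^lp$ and $h=\phi_x^{-1}(4q)$. If $\kappa h>1$, the $l$th inequality defining $B_3$ is trivial. Otherwise $\phi_x(h)\ge4q$. Let $Q$ be the smallest cube containing $Gx$ with side at least $\kappa h$. It is proper, and its side is at most $2\kappa h+1/m$, so it suffices that $Q$ be $l$-full.

Every $x'$ within $h$ of $x$ that forms a faithful pair with $x$ satisfies $Gx'\in Q^*$. By Markov's inequality, $\mu(Q^*)\ge2q$ with probability at least $1-2m^{-3}$. A cube which satisfies $\mu(Q^*)\ge2q$ and is not $l$-full has $|\nu_1(Q^*)|\ge\mu(Q^*)/2$, whence

$$\mu(Q)\le\mu(Q^*)\le2\nu_1(Q^*)^2/q.$$

The union of these cubes has measure at most $2\Sigma/q$. Summing over $l$ gives $\mathbb E\mu(B\setminus B_3)\le C\,\mathbb E\Sigma/p+2(\ell+1)m^{-3}$. □

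*Decoupling.* Let $\mathcal Q$ consist of the root and of all cubes that make up the stars of $0$-full cubes. The star of a cube is contained in the star of its parent, so $\mathcal Q$ is closed under taking parents. At most $t/p$ proper cubes of a given side are $0$-full, so

$$|\mathcal Q|\le Ct^2\ln m/p.\tag{13}$$

Fix $j\in\{2,3\}$. The *past* consists of $G$ and the stretches $I_i$ with $i<j$. A *step function* is a random function on $B$, determined by the past, whose value at $x$ depends only on the smallest cube of $\mathcal Q$ containing $Gx$. That cube determines all the cubes of $\mathcal Q$ containing $Gx$. Hence $r_l$, $H_l$, $\xi_l$, $w$ and the indicators of retained stars are step functions. When $j=3$, so are $\bar Z$ and $\bar X$.

**Lemma 2.** *There is an event $\mathcal E_j$, of probability at least $1-C/\ln m$, with the following property. Let $\zeta=\sigma\otimes\omega_1\otimes\omega_2$, where $\sigma$ is a Hilbert-valued step function with $\|\sigma\|\le S$. Let each $\omega_i$ be one of*

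$$1,\qquad z-f(x),\qquad z-\bar z(x),\qquad x-\bar x(x),$$

*where $\bar z$ and $\bar x$ are step functions with values in $[0,1]$ and $B$. Suppose that $\|\zeta(x,z)\|\le s$ for $x$ in a set $B'$, determined by the past, with $\mathbb E\mu(B\setminus B')\le2m^{-2}$. Here $s$ and $S$ are nonrandom. Then*

$$\mathbb E\big[\mathbb 1_{\mathcal E_j}\|\nu_j\zeta\|^2\big]\le\frac Cm\Big(s^2+\frac{S^2}{k_0}\Big).$$

*Proof.* Put $\chi_0=(1,z,f(x),x)\in\mathbb R^3\oplus\mathcal F$ and $\chi=\chi_0\otimes\chi_0$, viewed as a Hilbert–Schmidt operator. For every cube $Q$, let $\gamma_Q=\nu_j(\mathbb 1_{\{Gx\in Q\}}\chi)$, and put $\Gamma=\sum_Q\|\gamma_Q\|^2$. A point lies in at most $C\ln m$ cubes, so (10) gives $\mathbb E\Gamma\le C\ln m/m$. Take

$$\mathcal E_j=\{\Gamma\le\ln^2m/m\}.$$

For $Q\in\mathcal Q$, let $\zeta_Q(x,z)$ be the expression $\zeta$ with $\sigma,\bar z,\bar x$ frozen at the values attached to $Q$, or at zero if no value is attached. Let $Q^+$ be the parent of $Q$, with $\zeta_{Q^+}=0$ for the root. By telescoping,

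$$\zeta=\sum_{Q\in\mathcal Q}\mathbb 1_{\{Gx\in Q\}}(\zeta_Q-\zeta_{Q^+}).\tag{14}$$

Evaluate a factor $\omega_i$ at $(x,z)$ and at $(x',z')$, with possibly different frozen values. The inner product of the two results has the form

$$\epsilon\langle\chi_0,\chi_0'\rangle+\langle\rho,\chi_0\otimes\chi_0'\rangle,$$

where $\epsilon\in\{0,1\}$, $\|\rho\|\le C$, and $\rho$ depends only on the frozen values. This is immediate for the scalar factors. For the last factor, expand and use $\langle x,x'\rangle=\langle\chi_0,\chi_0'\rangle-1-zz'-f(x)f(x')$.

Now $\langle\chi_0,\chi_0'\rangle^2=\langle\chi,\chi'\rangle$, and $\langle\chi_0,\chi_0'\rangle\,\chi_0\otimes\chi_0'$ is the operator product $\chi\chi'$. Multiplying the two factors therefore gives

$$\langle\zeta_Q(x,z),\zeta_{Q'}(x',z')\rangle=\langle u_{QQ'},\Lambda(\chi,\chi')\rangle,\qquad\Lambda(\chi,\chi')=\big(\langle\chi,\chi'\rangle,\ \chi\chi',\ \chi\otimes\chi'\big).$$

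Here $u_{QQ'}$ is determined by the past and $\|u_{QQ'}\|\le CS^2$. The map $\Lambda$ is bilinear, with norm at most $\sqrt3$ for the Hilbert–Schmidt norms. Integrating against $\nu_j\otimes\nu_j$ and using (14), we find

$$\|\nu_j\zeta\|^2=\langle U,V\rangle,\qquad V=\big(\Lambda(\gamma_Q,\gamma_{Q'})\big)_{Q,Q'}.$$

The array $U$ is determined by the past and vanishes outside $\mathcal Q\times\mathcal Q$. Each of its entries is a signed sum of at most four vectors $u_{QQ'}$. Thus $\|U\|\le CS^2|\mathcal Q|$ and $\|V\|\le\sqrt3\,\Gamma$.

Condition on $G$. Then $V\mathbb 1_{\mathcal E_j}$ depends only on the stretch $I_j$. Let $\nu_j'$ be built from an independent copy of this stretch. Applying (9) to $U$ and $V\mathbb 1_{\mathcal E_j}$, and then integrating over $G$, gives

$$\mathbb E\big[\mathbb 1_{\mathcal E_j}\|\nu_j\zeta\|^2\big]\le\mathbb E\|\nu_j'\zeta\|^2+C\alpha(m)\,S^2\,\frac{t^2\ln m}p\cdot\frac{\ln^2m}m,$$

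where we used (13). By (7), the last term is at most $CS^2/(mk_0)$.

For the first term, condition on the past and split $\zeta$ over $B'$ and its complement. By (10) and Jensen's inequality, it is at most $Cs^2/m+CS^2\,\mathbb E\mu(B\setminus B')$. Since $k_0\le m$, the lemma follows. □

*The local averages.* Let $\varepsilon(x)$ be the absolute value of the average of $Z_i-f(X_i)$ over the $i\in I_2$ with $X_i\in\mathcal N(x)$. Put $\varepsilon(x)=1$ if there is no such $i$.

**Lemma 3.** $\mathbb E\big[\mathbb 1_{\mathcal E_2}\int_{B_2}\varepsilon^2\,d\mu\big]\le C/k_0$.

*Proof.* We have $\varepsilon\le1$ and $P((z-f)\mathbb 1_{\mathcal N(x)})=0$. Distinguishing whether or not $P_2(\mathcal N(x))\ge M(x)/2$, we get on $B_2$

$$\varepsilon(x)\le\frac2{M(x)}\Big(|\nu_2((z-f)\mathbb 1_{\mathcal N(x)})|+|\nu_2(\mathbb 1_{\mathcal N(x)})|\Big).$$

Let $\sigma(x')\in L^2(\mu)$ be the function $x\mapsto\mathbb 1_{B_2}(x)\mathbb 1_{\mathcal N(x)}(x')/M(x)$. Then $\sigma$ is a step function, and

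$$\int_{B_2}\varepsilon^2d\mu\le8\|\nu_2((z-f)\sigma)\|^2+8\|\nu_2\sigma\|^2.$$

Retained stars are disjoint, so the relation $x'\in\mathcal N(x)$ leaves at most two possibilities for $H_0(x)$. By (12),

$$\|\sigma(x')\|^2\le2\int_{p/2}^\infty2u^{-3}\cdot u\,du=8/p.$$

Apply Lemma 2 with $B'=B$ and $s^2=S^2=8/p$. □

*The slopes.* Put $v=x-\bar X(x)$, $\omega=\big((z-\bar Z(x))v,\ v\otimes v\big)$ and $\Theta_b=(-2b,\ b\otimes b)$. Then

$$(z-g_b(x))^2=(z-\bar Z(x))^2+\langle\Theta_b(\xi_0(x)),\omega\rangle.\tag{15}$$

For $b\in\mathcal L$, the map $\Theta_b$ is bounded by $C$ and $C$-Lipschitz. Let

$$\Delta=\sup_{b\in\mathcal L}\big|\nu_3\big(w\langle\Theta_b(\xi_0),\omega\rangle\big)\big|.$$

**Lemma 4.** $\mathbb E[\mathbb 1_{\mathcal E_3}\Delta]\le C$.

*Proof.* Put $u_0(x)=\xi_0(x)$. Let $u_{l+1}(x)$ be the point of $\mathcal C_{l+1}$ nearest to $u_l(x)$, with ties broken in a fixed order. Then $u_\ell=0$. Put $d_l=\|u_l-u_{l+1}\|$ for $l<\ell$, and $d_\ell=1$.

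Enumerate $\mathcal C_l$, and let $e(u_l)$ be the corresponding unit vector of the sequence space. Define

$$\zeta_l=d_l\,w\,e(u_l)\otimes\omega.$$

Write $\Theta_b(u_0)=\Theta_b(u_\ell)+\sum_{l<\ell}(\Theta_b(u_l)-\Theta_b(u_{l+1}))$. The term of index $l\le\ell$ depends only on $u_l$ and has norm at most $Cd_l$. By the Cauchy–Schwarz inequality,

$$\Delta\le C\sum_{l\le\ell}|\mathcal C_l|^{1/2}\,\|\nu_3\zeta_l\|.\tag{16}$$

Let $x\in B_1$. By (11), for $l<\ell$,

$$d_l\le\|x-u_l\|+Cr_{l+1},\qquad\|x-u_{l+1}\|\le2\|x-u_l\|+Cr_{l+1}.$$

Since $\|x-u_0\|\le Cr_0$ and $r_i\le4^i\pi_i\tilde r$, induction gives

$$d_l\le C\sum_{i\le\min(l+1,\ell)}2^{l-i}r_i\le C4^l\pi_l'\,\tilde r,\qquad\pi_l'=\sum_{i\le\min(l+1,\ell)}2^{i-l}\pi_i.$$

This also holds for $l=\ell$, because $r_\ell=2$. Note that $\sum_l\pi_l'\le20$.

On $B_1$ we have $\|\omega\|\le Cr_0$, and always $wr_0\tilde r\le k_0^{1/2}$. So Lemma 2 applies to both components of $\zeta_l$, with $B'=B_1$, $s=C4^l\pi_l'k_0^{1/2}$ and $S=2k_0$. It gives

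$$\mathbb E\big[\mathbb 1_{\mathcal E_3}\|\nu_3\zeta_l\|\big]\le C\sqrt p\,(4^l\pi_l'+1).$$

With (8) and (16), we obtain $\mathbb E[\mathbb 1_{\mathcal E_3}\Delta]\le C\sum_l(\pi_l'+4^{-l})\le C$. □

*The error in one batch.* By (4), the restriction of $\nabla f$ belongs to $\mathcal L$. Write $g^*=g_{\nabla f}$ and $\hat g=g_{\hat b}$. For $x,x',\xi\in B$,

$$|f(x')-f(x)-\langle\nabla f(\xi),x'-x\rangle|\le\tfrac L2\|x'-x\|^2+L\|\xi-x\|\,\|x'-x\|.$$

Average this over the neighbors of $x$ and use (11). It follows that $|g^*-f|\le C(r_0^2+\varepsilon)$ on $B_1$. The bound is trivial when there is no neighbor.

The definition of $\hat b$ and (15) give

$$\int w\big[(\hat g-f)^2-(g^*-f)^2\big]d\mu\le2\Delta.$$

The bracket is bounded in absolute value by $C$ on $B$, and by $C|\hat g-g^*|\le Cr_0$ on $B_1$. Since $\tilde r\ge r_0/5$, we have

$$w\le k_0,\qquad wr_0^4\le C,\qquad wr_0\le Ck_0^{3/4}.$$

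Therefore

$$\int_{B_1\cap B_2}w(\hat g-f)^2d\mu\le C\Big(1+k_0\int_{B_2}\varepsilon^2d\mu+\Delta+k_0^{3/4}\mu(B\setminus B_2)+k_0\,\mu(B\setminus B_1)\Big).$$

By Lemmas 1, 3 and 4, the expectation of the right side on $\mathcal E=\mathcal E_2\cap\mathcal E_3$ is at most $C$.

On $B_3$, the bounds $\pi_l\ge1/(\ell+1)$ and $\Psi_x\le2(\ell+1)$ give

$$w(x)^{-1/2}\le C\phi_x^{-1}(k/n)\Psi_x+C\ln m/m+k_0^{-1/2}\le CR_n(x).$$

Markov's inequality, Fubini's theorem and Lemma 1 now yield

$$\int\mathbb P\big(\mathcal E\cap\{|\hat g(x)-f(x)|>\lambda R_n(x)\}\big)\,d\mu(x)\le C\big(\lambda^{-2}+k_0^{-3/4}\big).\tag{17}$$

*The median.* Average the integrand of (17) over the $T$ batches, and let $E_n$ be the set where this average exceeds $1/8$. Then $\mu(E_n)$ obeys the stated bound.

Fix $x\notin E_n$, and let $\beta_i$ indicate that batch $i$ errs by more than $\lambda R_n(x)$. For large $n$ we have $\mathbb P(\mathcal E^c)\le1/8$ in every batch, so $\sum_i\mathbb E\beta_i\le T/4$.

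The data used by consecutive batches are separated by $m$ indices, and the Gaussian vectors are independent. Hence

$$\sum_{u\in\{0,1\}^{i-1}}\big|\mathrm{Cov}\big(\mathbb 1_{\{(\beta_1,\dots,\beta_{i-1})=u\}},\beta_i\big)\big|\le2\alpha(m),$$

as one sees by grouping the terms by sign. By induction, the law of $(\beta_i)$ is within $2T\alpha(m)$ of the product of its marginals in total variation. Hoeffding's inequality gives

$$\mathbb P\Big(\sum_i\beta_i\ge T/2\Big)\le e^{-T/8}+2T\alpha(m)\le Cn^{-1-a/2}.$$

Outside this event, the median errs by at most $\lambda R_n(x)$. □

### Proof of Corollary 1

(i) By (6), there is $\tau>2$ such that $\phi_x(cr)\le c^\tau\phi_x(r)$ for small $r$. Iteration and monotonicity give $\phi_x(0)=0$ and

$$\phi_x(r)\ge C_x^{-1}(r/h)^\tau\phi_x(h),\qquad0<h\le r\le2.$$

Hence $\phi_x^{-1}(16^lq)\le C_x16^{l/\tau}\phi_x^{-1}(q)$. Since $16^{1/\tau}<4$ and $\pi_l\ge(1+l)^{-2}$, we get $\Psi_x\le C_x\phi_x^{-1}(k/n)$.

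(ii) Apply Theorem 1 at sample size $2^j$ with $\lambda=2j^{1/2+\delta}$. Then $\sum_j\mu(E_{2^j})<\infty$, so almost every $x$ lies in finitely many of these sets. For such an $x$, the series of error probabilities converges because $\sum_j2^j2^{-j(1+a/2)}<\infty$.

(iii) Take the same $\lambda$ at $n''=2^{2^j}$. By stationarity, each batch has the same law as at sample size $n''$, so the exceptional set is $E_{n''}$. The measures of these sets are summable in $j$. Since $m(n)\sim n/(96\ln n)$, the data used by consecutive batches are separated by $6m(n)-5m(n'')\ge m(n)/2$ indices for large $n$. The median argument therefore still gives the probability bound $Cn^{-1-a/2}$. □

## 4. Optimality properties

In this section an estimate is any function of the sample and of independent random variables. To realize a given function $f=F(y,\cdot)$, we give $Y$ the conditional density $f(x)q_-+(1-f(x))q_+$. Here $q_-$ and $q_+$ are continuous densities supported to the left and to the right of $y$.

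We use two known facts.

**(A)** Suppose that two sample laws have Kullback divergence at most $K$ and that their target values differ by $2\epsilon$. Then the two probabilities of an error at least $\epsilon$ add up to at least $e^{-K}/2$ (see [18, Chapter 2]). For Bernoulli laws with parameters $u,u'\in[1/4,3/4]$, the divergence is at most $\frac{16}3(u-u')^2$.

**(B)** Let numbers $a_u$ and vectors $b_u$ be attached to points $x_u$ of a Hilbert space, with

$$\|b_u-b_{u'}\|\le M\|x_u-x_{u'}\|,\qquad|a_{u'}-a_u-\langle b_u,x_{u'}-x_u\rangle|\le M\|x_u-x_{u'}\|^2.$$

Then some function $g$ on the whole space has $g(x_u)=a_u$, $\nabla g(x_u)=b_u$ and a $CM$-Lipschitz gradient, where $C$ is absolute ([19]; see also [2]).

Let $\phi:[0,2]\to[0,1]$ be nondecreasing and right-continuous, with $\phi(0)=0$. Put

$$\psi=\phi^{-1},\qquad\bar\psi(q)=\sum_{l\ge0}4^{-l}\psi(16^lq).$$

With $q=k/n$ and the weights $\pi_l=(\ell+1)^{-1}+4^{-l}\psi(16^lq)/\bar\psi(q)$, we have

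$$R_n(x)\le\psi(k/n)\bar\psi(k/n)+\sqrt{\ln n/k}\qquad\text{whenever }\phi_x\ge\phi.\tag{18}$$

**Theorem 2.** *Let $\mathcal F$ be infinite-dimensional. There is $c_L>0$, depending only on $L$, with the following property. For every such $\phi$, every $n\ge2$, every $1\le k\le n$ and every estimate $F_n^\circ$, there is an i.i.d. model satisfying (4), with $\mu(B)=1$ and $\phi_x\ge\phi$ on the support of $\mu$, in which*

$$\mathbb P\Big(|F_n^\circ(y,x)-F(y,x)|\ge c_L\min\big\{\psi(k/n)\bar\psi(k/n),\ \sqrt{\ln n/k}\big\}\Big)\ge\frac1{4\sqrt n}$$

*for all $x$ in a set of $\mu$-measure at least $1/2$.*

**Remark 4.1.** Thus (18) is optimal, including its logarithm, whenever some $k$ satisfying (5) makes its two terms comparable. It is also optimal for $\phi(r)=\exp(-r^{-\tau})$: the choices $k\asymp\sqrt n$ in (18) and $k=1$ in Theorem 2 both give $(\ln n)^{-2/\tau}$.

Moreover, $\Psi_x$ cannot be replaced by $\phi_x^{-1}(k/n)$ in Theorem 1. For $\phi(r)=r^2/4$, this would give the rate $n^{-1/3}(\ln n)^{1/3}$. But then $\bar\psi(q)\asymp\sqrt q\ln(e/q)$, and Theorem 2 gives the lower bound $n^{-1/3}(\ln n)^{2/3}$.

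**Proof of Theorem 2.** Put $q=k/n$, and let $J$ be the least integer with $2^{1-J}<\psi(q)$. For $0\le j\le J$, let $N_j$ be the largest power of two not exceeding $1/\max\{q,\phi(2^{1-j})\}$. With $N=N_J$, we have

$$2^{-J}\ge\psi(q)/4,\qquad1/(2q)<N\le1/q.$$

Take nested partitions of $\{1,\dots,N\}$ into $N_j$ classes of equal size. Write $[u]_j$ for the class of $u$ at level $j$. Attach orthonormal vectors $e_{j,[u]_j}$ to the classes of all levels. Let $\mu$ be uniform on the points

$$x_u=\sum_{j=0}^J2^{-j-1}e_{j,[u]_j}\in B.$$

Points in one class of level $j$ are within $2^{-j}$ of each other. So $\phi_{x_u}(r)\ge1/N_j\ge\phi(r)$ for $r\in(2^{-j},2^{1-j}]$. For $r\le2^{-J}$, we have $\phi_{x_u}(r)\ge1/N\ge\phi(r)$.

For $\sigma\in\{\pm1\}^N$, put

$$b_u=\sum_{j=0}^J2^{-j}\sqrt{\frac{N_j}N}\sum_{v\in[u]_j}\sigma_ve_{J,\{v\}},\qquad A=2^{-J-1}\sum_{j=0}^J2^{-j}\sqrt{\frac{N_j}N},$$

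and $a_u=\langle b_u,x_u\rangle=\sigma_uA$. The $j$th term of $b_u$ has norm $2^{-j}$. If $u$ and $u'$ are first separated at level $i$, then

$$\|x_u-x_{u'}\|^2\ge4^{-i}/2,\qquad\|b_u-b_{u'}\|\le4\cdot2^{-i}.$$

All the $b_u$ lie in the span of the vectors of level $J$, so

$$|a_{u'}-a_u-\langle b_u,x_{u'}-x_u\rangle|=|\langle b_{u'}-b_u,x_{u'}\rangle|\le4\cdot2^{-i}\,2^{-J-1}\le2\cdot4^{-i}.$$

Thus (B) applies with $M=6$. The resulting function $g_\sigma$ and its gradient are bounded on $B$ by an absolute constant. Put

$$f_\sigma=\tfrac12+\frac\epsilon Ag_\sigma,\qquad\epsilon=\min\big\{c_0A,\ \tfrac1{10}\sqrt{\ln n/k}\big\}.$$

For small $c_0=c_0(L)$, this function satisfies (4) and takes values in $[1/4,3/4]$ on $B$.

Changing one sign $\sigma_u$ gives a divergence at most $\frac nN\cdot\frac{64}3\epsilon^2\le\frac12\ln n$. By (A), for at least half of the pairs $(\sigma,u)$, the error at $x_u$ is at least $\epsilon$ with probability at least $1/(4\sqrt n)$. Hence some $\sigma$ has this property for at least half of the $u$.

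It remains to bound $A$ from below. For $r<2$, the inequality $\psi(q')>r$ is equivalent to $\phi(r)<q'$. Therefore

$$\bar\psi(q)=\int_0^2\sum_l4^{-l}\mathbb 1_{\{\phi(r)<16^lq\}}\,dr\le\frac43\int_0^2\sqrt{\frac q{\max\{q,\phi(r)\}}}\,dr\le C\sum_{j=0}^J2^{-j}\sqrt{\frac{N_j}N}.$$

The last step splits the integral at the points $2^{1-j}$. So $A\ge\psi(q)\bar\psi(q)/C$. □

The last result concerns the exceptional set and the mixing condition.

**Proposition 1.** *(i) Let $\tau>0$ and $\mathcal F=L^2(0,\infty)$. For every sequence of estimates, there is an i.i.d. model with $\mathbb P(\|X_1\|\le r)=1-e^{-r^\tau}$, and with $F(y,\cdot)$ affine on $B$ with slope of norm at most $1$, such that, for some $c>0$,*

$$\mathbb P\Big(|F_n^\circ(y,0)-F(y,0)|\ge c\,n^{-1/(2+\tau)}(\ln n)^{-2}\Big)\ge\frac15\quad\text{for infinitely many }n.$$

*(ii) For any law of the regressor, there are two stationary models with this law, with $\alpha(j)\le2/j$ and with constant $F(y,\cdot)$, having the following property. For every estimate, every $x$ and every $n$, the two probabilities of an error at least $1/4$ add up to at least $1/(4n)$.*

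**Proof.** (i) Let $X=\mathbb 1_{[0,U]}$, where $\mathbb P(U\le u)=1-\exp(-u^{\tau/2})$. For a sequence of signs $\sigma$, put

$$f_\sigma(x)=\frac12+\frac1{10}\sum_{j\ge1}\sigma_jj^{-2}2^{-j/2}\big(1-2^j\langle x,\mathbb 1_{[0,2^{-j}]}\rangle\big).$$

The slope has norm less than $1/6$. At $x=X$ the last factor equals $(1-2^jU)_+$, so $f_\sigma(X)\in[1/4,3/4]$. Truncation to $[0,1]$ changes nothing on $B$ or on the support.

Changing $\sigma_j$ moves $f_\sigma(0)$ by $j^{-2}2^{-j/2}/5$ and affects only observations with $U\le2^{-j}$. At sample size $n_j=\lfloor2^{j(1+\tau/2)}\rfloor$, the divergence is at most $16/75$. By (A), the probability of an error at least $j^{-2}2^{-j/2}/10$, averaged over uniform signs, is at least $\frac14e^{-16/75}>\frac15$. By the reverse Fatou lemma, its upper limit in $j$ exceeds $1/5$ for some $\sigma$.

(ii) Let $(W_s)_{s\in\mathbb Z}$ be i.i.d. copies of $(X,Y)$, with $f\equiv1/4$ or $f\equiv3/4$. Independently, let $(\tau_s)$ be i.i.d. positive integers with $\mathbb P(\tau_s\ge j)=j^{-2}$. At time $i$ we observe $W_{s(i)}$, where $s(i)=\min\{s\le i:s+\tau_s>i\}$. This minimum exists almost surely by the Borel–Cantelli lemma.

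The observations at times $i\le0$ depend only on variables of index at most $0$. Those at times $i\ge j$ depend only on variables of positive index, outside an event of probability at most $\sum_{u>j}u^{-2}\le1/j$. Hence $\alpha(j)\le2/j$.

Summing over the value of $s(1)$, we find

$$\mathbb P\big(s(1)=\dots=s(n)\big)\ge\sum_{u\ge n}u^{-2}\prod_{v\ge2}(1-v^{-2})\ge\frac1{2n}.$$

On this event the sample repeats a single pair. The two possible laws of that pair are at total variation distance $1/2$, so the conditional error probabilities add up to at least $1/2$. □

**Remark 4.2.** Condition (3) allows $\alpha(j)=O(j^{-s})$ for every $s>1$, and part (ii) shows that $s=1$ is impossible.

The models of part (i) satisfy the assumptions printed in [1] at $x=0$. Take $k=\lceil n^{4/(4+\tau)}\rceil$, $a>4+\tau$, $J=\lceil\sqrt k\rceil$ and the Laguerre basis. The design matrix is almost surely nonsingular for large $n$, because the functions $1$ and $u\mapsto\int_0^uv_j$ are analytic and linearly independent. Then (1) would give the rate $n^{-2/(4+\tau)}\sqrt{\ln n}$, which contradicts part (i). A second-order bound therefore requires either further assumptions on the design at $x$ or, as in Theorem 1, an exceptional set.

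## References

[1] I.M. Almanjahie, Z. Chikr Elmezouar, A. Laksaci, M. Rachdi, *k*NN local linear estimation of the conditional cumulative distribution function: Dependent functional data case, C. R. Acad. Sci. Paris, Ser. I 356 (2018) 1036–1039.

[2] D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018) 3003–3032.

[3] A. Baíllo, A. Grané, Local linear regression for functional predictor and scalar response, J. Multivar. Anal. 100 (2009) 102–111.

[4] A. Berlinet, A. Elamine, A. Mas, Local linear regression for functional data, Ann. Inst. Stat. Math. 63 (2011) 1047–1075.

[5] H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689–701.

[6] R.M. Dudley, The speed of mean Glivenko–Cantelli convergence, Ann. Math. Stat. 40 (1969) 40–50.

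[7] F. Ferraty, S. Nagy, Scalar-on-function local linear regression and beyond, Biometrika 109 (2022) 439–455.

[8] F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis. Theory and Practice, Springer, New York, 2006.

[9] L. Györfi, R. Weiss, Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces, J. Mach. Learn. Res. 22 (2021).

[10] P. Indyk, R. Motwani, Approximate nearest neighbors: towards removing the curse of dimensionality, in: Proc. 30th ACM Symposium on Theory of Computing, 1998, pp. 604–613.

[11] M. Jirak, A. Kneip, A. Meister, M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819, 2025.

[12] S. Kpotufe, *k*-NN regression adapts to local intrinsic dimension, in: Advances in Neural Information Processing Systems 24, 2011.

[13] A. Lovas, M. Tukora, Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974, 2026.

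[14] D.H. Matsuoka, H. da Silva Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690, 2026.

[15] S. Mukherjee, D.-X. Zhou, Learning coordinate covariances via gradients, J. Mach. Learn. Res. 7 (2006) 519–549.

[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, 2017.

[18] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[19] J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differ. Geom. 8 (1973) 135–152.
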